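# Approximating minimum ratio covers by extreme rays: nearly matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a rational matrix with $n$ columns. The MINIMUM LOCAL RATIO COVER (MLRC) and MINIMUM GLOBAL RATIO COVER (MGRC) problems ask for extreme rays of the cone $\{v \mid Sv=\mathbf 0,\ v\ge \mathbf 0\}$ that cover prescribed columns and are as balanced as possible, either individually or in their sum. Freire et al. proved that both problems are NP-hard. We show that MLRC is NP-hard to approximate within $(\sqrt n/32)^n$ on matrices with entries in $\{0,\pm1\}$, whether one column or all columns must be covered. On such matrices every cover is within $n^{n/2}$ of the optimum. For MGRC we give a polynomial time $O(n/\log n)$-approximation. We rule out the factor $n^{1-\varepsilon}$ if $\mathrm P\ne\mathrm{NP}$, and the factor $n/2^{C(\log\log n)^2}$, for some constant $C$, if NP is not contained in deterministic subexponential time. The last two bounds hold for one prescribed column and $\{0,\pm1\}$ matrices with at most three nonzero entries per row and column.

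**Keywords:** Extreme rays, elementary modes, approximation algorithms, hardness of approximation.

## 1 Introduction

Consider a matrix $S\in\mathbb Q^{m\times n}$, its cone $\mathcal F=\{v\in\mathbb R^n\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$ and a set $R$ of columns. We look for extreme rays of $\mathcal F$ whose supports together contain $R$ and whose positive entries have similar magnitudes.

Freire et al. [7] posed this question for metabolic networks. There $S$ is a stoichiometric matrix, the extreme rays are the elementary modes, and a mode with fluxes of very different sizes is difficult to exploit. They measured a vector by its *ratio*, the largest entry divided by the smallest positive one. The *local ratio* of a cover is the worst ratio of its members, and the *global ratio* is the ratio of their sum. Their main theorem states that minimizing either quantity is NP-hard, even if $|R|=1$. For the local ratio they also proved hardness when $R$ contains all columns.

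Their reduction separates ratio $1$ from ratio greater than $1$. It leaves open whether a reasonably balanced cover can be found efficiently, and we know of no later work on approximating either problem. We prove the following bounds, which show that the two problems behave very differently.

| Problem | Factor achieved in polynomial time | Factor ruled out | Assumption |
|---|---|---|---|
| MLRC, entries $0,\pm1$ | $n^{n/2}$ | $n^{n/2}/32^n$ | $\mathrm P\neq\mathrm{NP}$ |
| MLRC, entries $0,\pm1$, at most 4 nonzeros per row and 3 per column | $3^{n/2}$ | $2^{n/5}$ | $\mathrm P\neq\mathrm{NP}$ |
| MGRC | $O(n/\log n)$ | $n^{1-\varepsilon}$, every $\varepsilon>0$ | $\mathrm P\neq\mathrm{NP}$ |
| MGRC | $O(n/\log n)$ | $n/2^{C(\log\log n)^2}$, some $C$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ |

A related quantity is the circuit imbalance of a matrix, the *largest* ratio of a support-minimal kernel vector with arbitrary signs. Dadush et al. [5], using a result of Tunçel, showed that it is NP-hard to approximate within $2^{\mathrm{poly}(m)}$ when the entries are unrestricted. Our local problem concerns the *smallest* ratio, so the reduction must make every extreme ray unbalanced at once. To do this with entries $0,\pm1$, we adapt the Fourier construction of ill-conditioned matrices due to Håstad [10] and Alon and Vũ [2].

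Our lower bound for the global problem is closest to work on sparse solutions of linear systems, which goes back to [3, 6]. Following OpenAI's polynomial-factor hardness for the closest vector problem [13], Song [15] obtained the factor $n^{1-\varepsilon}$ for the binary nearest codeword problem. Hair and Sahai [9] obtained it for minimum distance over every field. A gap in support size with a $0/1$ witness of known weight becomes a gap in ratio if one appends a coordinate equal to the sum of the entries divided by that weight. The factor $n^{1-\varepsilon}$ by itself should therefore be regarded as close to [9]. Our reduction exploits nonnegativity, which allows a short proof and gives the sharper bound in the last row of the table. Like [6, 9], it uses tables linked by marginal equations. Lossless expansion also appears in [9], and linear hashing of a vector sum problem appears in [12].

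Section 2 fixes the notation. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 lists the remaining gaps.

## 2 Notation and definitions

We use the terminology of [7]. The *support* of $v$ is $sup(v)=\{i\mid v_i\ne0\}$. An *extreme ray* (ER) is a nonzero vector of $\mathcal F$ with inclusionwise minimal support, or equivalently one that spans a one-dimensional face of $\mathcal F$. A finite set $C$ of ERs is a *cover* of $R$ if the union of their supports contains $R$. Put
$$r(v)=\frac{\max_i v_i}{\min_{i\in sup(v)}v_i},\qquad \psi(C)=r\Big(\sum_{v\in C}v\Big),\qquad \phi(C)=\max_{v\in C}r(v).$$

**Problem 1.** [MGRC] For input $(S,R)$, compute a cover $C$ of $R$ minimizing $\psi(C)$.

**Problem 2.** [MLRC] For input $(S,R)$, compute a cover $C$ of $R$ minimizing $\phi(C)$.

The optimal values are $\psi^*$ and $\phi^*$. Inputs have $R\neq\emptyset$ and admit a cover. One can test for a cover, and find one, in polynomial time [1]. Moreover, every nonzero rational $v\in\mathcal F$ can be written as a sum of ERs in polynomial time, by repeatedly subtracting the largest possible multiple of an ER supported in $sup(v)$. Hence, as in [7, Section 4.1],
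$$\psi^*=\min\{r(v)\mid v\in\mathcal F,\ R\subseteq sup(v)\}.\tag{1}$$
Logarithms are binary, and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$, where $s$ is the input length.

A *sum system* is a list of equations, each of which equates two sums of variables. Repetitions and empty sums are allowed. Its *size* is the total number of occurrences of variables. To *split* it, give each occurrence its own variable, and add equations identifying consecutive copies of each original variable. The following is immediate.

**Lemma 1.** *Splitting a sum system of size $n$ with at most $w\ge2$ occurrences per equation gives a $\{0,\pm1\}$ matrix with $n$ columns, at most $w$ nonzeros per row and at most three per column. Its cone consists of the nonnegative solutions of the system, with coordinates repeated. In particular, ratios and extreme rays are preserved.*

## 3 Inapproximability of the MLRC and MGRC problems

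Both reductions start from the following problem, which Holyer [11] proved NP-complete.

**Problem 3.** [3EC] Given a cubic graph $H=(V,E)$, decide whether its edges can be coloured with three colours so that adjacent edges receive different colours.

We call such a graph *colourable* and write $p=|E|$, so that $3|V|=2p$. We may assume that $p$ exceeds any fixed constant.

### 3.1 The MLRC problem

**Theorem 1.** *Given a $\{0,\pm1\}$ matrix with $n$ columns, all of which can be covered, it is NP-hard to distinguish between the following cases:*

1. *three ERs of ratio $1$ cover all columns;*
2. *every ER has ratio greater than $(\sqrt n/32)^n$.*

*For matrices with at most four nonzeros per row and three per column, the same holds with $2^{n/5}$ in case 2.*

The idea is to cut a cube by a slightly tilted cardinality constraint. Integral vertices of the section will be colourings. Every other vertex will have a fractional coordinate very close to $0$ or $1$. The tilt must be produced with small coefficients, and by variables that all equal $1$ at a colouring. We isolate this requirement first.

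A *$G$-amplifier* is a homogeneous linear system in variables $t,a,b$ and a vector $z$ that has the following properties for some $\eta$ with $0<|\eta|\le1/G$.

- **(A1)** Given real $t,a,b$, a solution $z$ exists if and only if $t-a=\eta(b-a)$, and it is then unique.
- **(A2)** This solution is nonnegative if $0\le a,b\le3t$.
- **(A3)** It is the all-ones vector if $t=a=b=1$.

For example, consider the sum system
$$z_j+z_j=z_{j-1}+a\quad(1\le j\le \ell),\qquad z_\ell=t,\tag{2}$$
where $z_0$ stands for $b$. The recurrence gives $z_j=a+2^{-j}(b-a)$, so this is a $2^\ell$-amplifier. The next lemma gives a stronger one, using a variant of the recurrence in [2, 10].

**Lemma 2.** *For $d=2^q$ with $q\ge9$, one can construct in time $d^{O(1)}$ a $(\sqrt d/16)^d$-amplifier with $z\in\mathbb R^d$ and coefficients in $\{0,\pm1\}$.*

*Proof.* Index $z$ by $\omega\in\{\pm1\}^q$. For $\beta\subseteq\{1,\dots,q\}$ let $\chi_\beta(\omega)=\prod_{u\in\beta}\omega_u$ and $\hat z(\beta)=\sum_\omega\chi_\beta(\omega)z(\omega)$.

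List the sets $\alpha\subseteq\{1,\dots,q\}$ with at least five elements as $\alpha_1,\dots,\alpha_s$, in increasing order of $\sum_{u\in\alpha}2^u$. Each set precedes its proper supersets. Consecutive sets intersect: either they have the same maximum, or they are $\{1,\dots,u-1\}$ and $\{1,2,3,4,u\}$ for some $u$.

For $2\le i\le s$, choose $j\in\alpha_i\cap\alpha_{i-1}$ and $l\in\alpha_i\setminus\{j\}$, and define
$$g_i(\omega)=\omega_l\prod_{u\in\alpha_i\setminus\{l\}}\frac{1+\omega_u}{2}\;-\;\chi_{\alpha_{i-1}}(\omega)\,\frac{1-\omega_j}{2}.$$
The first term vanishes when $\omega_j=-1$ and the second when $\omega_j=1$. Thus $g_i$ takes values in $\{0,\pm1\}$. The amplifier consists of the equations
$$\hat z(\beta)=0\quad(1\le|\beta|\le4),\qquad \sum_\omega g_i(\omega)z(\omega)=0\quad(2\le i\le s),\tag{3}$$
$$z(1,\dots,1)=t,\qquad \hat z(\alpha_1)=t-a,\qquad \hat z(\alpha_s)=b-a.\tag{4}$$

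Expanding $g_i$ in characters turns its equation into
$$\hat z(\alpha_i)=2^{|\alpha_i|-2}\big(\hat z(\alpha_{i-1})-\hat z(\alpha_{i-1}\setminus\{j\})\big)-\sum_{l\in\beta\subsetneq\alpha_i}\hat z(\beta).\tag{5}$$
Every set on the right is nonempty, and either has at most four elements or precedes $\alpha_i$. Hence (3) is equivalent to $\hat z(\beta)=0$ for $1\le|\beta|\le4$ together with $\hat z(\alpha_i)=c_i\hat z(\alpha_1)$ for all $i$, where $c_1=1$ and the other constants are determined by (5).

Let $\kappa_i=2^{|\alpha_i|-4}\ge2$. We claim that, for $i\ge2$,
$$|c_i|\ge\tfrac32\kappa_i|c_{i-1}|\ge3|c_{i-1}|.$$
Assume this for smaller indices, and take $\hat z(\alpha_1)=1$. Then $|\hat z(\alpha_{i-1}\setminus\{j\})|\le|c_{i-1}|/3$, and the last sum in (5) is at most $\sum_{u<i}|c_u|\le\frac32|c_{i-1}|$ in absolute value. Therefore $|c_i|\ge(\frac83\kappa_i-\frac32)|c_{i-1}|\ge\frac32\kappa_i|c_{i-1}|$, proving the claim.

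Since $(3/2)^{s-1}\ge2=\kappa_1$, we get
$$\log|c_s|\ \ge\ \sum_{i=1}^s(|\alpha_i|-4)\ \ge\sum_{\beta\subseteq\{1,\dots,q\}}(|\beta|-4)\ =\ d\,(q/2-4).$$
The values $z(1,\dots,1)$ and $\hat z(\beta)$ for $\beta\ne\emptyset$ can be prescribed freely, and they determine $z$ through
$$z(\omega)=z(1,\dots,1)+\frac1d\sum_{\beta\neq\emptyset}\hat z(\beta)\,(\chi_\beta(\omega)-1).$$
Thus (A1) holds with $\eta=1/c_s$. The same formula gives
$$|z(\omega)-t|\le\frac2d\cdot\frac32\,|\hat z(\alpha_s)|=\frac{3|b-a|}{d},$$
which implies (A2) and (A3). □

*Proof of Theorem 1.* Given $H$, call the pairs in $O=E\times\{1,2,3\}$ *options*, and the elements of $E\cup(V\times\{1,2,3\})$ *items*. The option $(e,c)$, where $e=uv$, contains the items $e$, $(u,c)$ and $(v,c)$. There are $N=3p$ items, which we number $1,\dots,N$, and each lies in three options. Colourings correspond to sets of options that contain each item exactly once.

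Introduce variables $t,x_o,\bar x_o,y_h$ and equations
$$x_o+\bar x_o=t\quad(o\in O),\qquad y_h=\sum_{o\ni h}x_o\quad(1\le h\le N).$$
An *averaging gate* defines a new variable $u$ from earlier ones by $u+u=u'+u''$. Let $L$ be the power of two with $N\le L<2N$. A binary tree of gates computes the average $a$ of $y_1,\dots,y_N$ and $L-N$ copies of $t$. Starting from $b_0=t$, two gates per item compute $b_h=\frac12\big(t+\frac12(b_{h-1}+y_h)\big)$. Put $b=b_N$. Then
$$a-t=\frac3L\Big(\sum_{o\in O}x_o-pt\Big),\qquad b-t=\sum_{h=1}^N4^{h-N-1}(y_h-t).\tag{6}$$
These equations form a sum system of size $n_0=O(p)$, with at most four occurrences per equation. Attach a $G$-amplifier with $G>L$ to $t,a,b$, and let $\mathcal F$ be the cone of nonnegative solutions.

If $0\le x_o\le t$ for all $o$, then every $y_h$ and every gate variable lies in $[0,3t]$. By (A1) and (A2), the amplifier adds just one linear equation in $(x,t)$, and no further inequality. Also, $t=0$ forces all variables to vanish. Consequently the ERs of $\mathcal F$, scaled to $t=1$, correspond to the vertices of
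$$\mathcal K=\{x\in[0,1]^O\mid 1-a(x)=\eta\,(b(x)-a(x))\}.$$
At the point with all $x_o=1/3$, the variables $y_h$, the gates and the amplifier variables all equal $1$. This gives a strictly positive vector of $\mathcal F$, so every column can be covered.

Suppose that $H$ is colourable. The incidence vector $x$ of a colouring has $y_h=1$ for all $h$. It lies in $\mathcal K$, and is a vertex of $\mathcal K$ because it is a vertex of the cube. By (A3), the corresponding ER is a $0/1$ vector in which every variable other than the $x_o,\bar x_o$ equals $1$. Among the three cyclic shifts of the colours, each option is used once and omitted twice. These three ERs cover all columns.

Suppose now that $H$ is not colourable, and let $x$ be a vertex of $\mathcal K$. Since $\mathcal K$ is cut from the cube by one equation, $x$ has at most one fractional coordinate. By (6) and $|b-a|\le3$,
$$\Big|\sum_ox_o-p\Big|\le L/G<1.\tag{7}$$

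If $x$ were integral, (7) would give $a=1$. Then $b=1$ because $\eta\ne0$, so $\sum_h4^h(y_h-1)=0$. The first nonzero number among the $y_h-1$, if there were one, would be divisible by $4$. As $y_h-1\in\{-1,0,1,2\}$, all $y_h$ would equal $1$, and $H$ would be colourable.

Thus exactly one coordinate $x_o$ is fractional, and (7) gives $0<\min(x_o,\bar x_o)\le L/G$. Since $t=1$, every ER has ratio at least $G/L$.

It remains to choose the amplifier. For the sparse statement, use (2) with $\ell=p^2$ and split the whole system. Then $n=4\ell+O(p)$, and $2^\ell/L>2^{n/5}$ for large $p$.

For the general statement, split the system of size $n_0$, and attach the amplifier of Lemma 2 to one copy each of $t,a,b$. Take for $d$ the least power of two with $d\ge p^3$. Then $n=d+n_0\le d+\sqrt d$ for large $p$, and
$$\log(G/L)=\tfrac d2\log d-4d-O(\log d),\qquad \log\big((\sqrt n/32)^n\big)=\tfrac d2\log d-5d+O(\sqrt d\log d).$$
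The first quantity is larger for large $p$. Both constructions take polynomial time. □

**Corollary 1.** *On $\{0,\pm1\}$ matrices, MLRC is NP-hard to approximate within $(\sqrt n/32)^n$, both when $|R|=1$ and when $R=\{1,\dots,n\}$. With at most four nonzeros per row and three per column, the same holds for the factor $2^{n/5}$.*

### 3.2 The MGRC problem

The preceding instances have global ratio at most $3$, as the point with all $x_o=1/3$ shows. The global problem needs a reduction that controls every vector of the cone.

**Theorem 2.** *Consider MGRC with $|R|=1$, on $\{0,\pm1\}$ matrices with at most three nonzeros per row and column.*

1. *If $\mathrm P\ne\mathrm{NP}$, then for every $\varepsilon>0$ there is no polynomial time $n^{1-\varepsilon}$-approximation.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then there is a constant $C$ such that no polynomial time algorithm achieves the factor $n/2^{C(\log\log n)^2}$ for all large $n$.*

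We use two results of Guruswami, Umans and Vadhan.

**Theorem 3 ([8]).**

*(a) Let $P$ be an irreducible polynomial of degree $D$ over $\mathbb F_q$, and let $h,g$ be positive integers. For $y\in\mathbb F_q$ and a polynomial $f$ of degree less than $D$, let*
$$\gamma_y(f)=\big((f^{h^i}\bmod P)(y)\big)_{0\le i<g}\in\mathbb F_q^g.$$
*Every set $X$ of at most $h^g$ such polynomials satisfies*
$$\sum_y|\gamma_y(X)|\ge\big(q-(D-1)(h-1)g\big)\,|X|.$$

*(b) For positive integers $w,w'$ with $w\ge2w'$, there is a family $\mathcal E$ of $w^{O(1)}$ maps $\{0,1\}^w\to\{0,1\}^{w'}$, computable in time $w^{O(1)}$, such that $|\bigcup_{e\in\mathcal E}e(Y)|\ge2^{w'-1}$ whenever $|Y|\ge2^{2w'}$.*

Part (a) is their expander. Part (b) follows from their extractor with logarithmic seed length, taken with min-entropy $2w'$, output length $w'$ and error $1/2$. If $q$ and $h$ are powers of two, then $\gamma_y$ is additive, because squaring is additive in characteristic two (see also [4]). In that case $P$ can be found deterministically in time polynomial in $D$ and $\log q$ [14].

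The next lemma forces a small positive value among a short list of designated variables. The system that does so may be much larger than the list.

**Lemma 3.** *There is an integer constant $c\ge2$ with the following property. Given $H$ and a power of two $K$ with $p\le K\le2^p$, one can construct in time $K^{O(1)}$ a sum system of size at most $K^c$, with a single variable on the left of each equation. It has a root variable $t$ and at most $Kp^c$ output variables, such that:*

1. *if $H$ is colourable, there is a $0/1$ solution with $t=1$;*
2. *otherwise, in every nonnegative solution with $t=1$, some output lies in $(0,p^c/K]$.*

*Proof.* Let $D=2p$ and identify $\mathbb F_2^{V\times\{1,2,3\}}$ with $\mathbb F_2^D$. For the $j$th edge $uv$, let $A_j$ consist of the incidence vectors of the three sets $\{(u,i),(v,i)\}$, $i=1,2,3$. Let $\tau$ be the all-ones vector. At a vertex of degree three, each colour occurs an odd number of times only if each occurs once. Hence $H$ is colourable if and only if $\tau\in A_1+\dots+A_p$.

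*The maps.* Let $h$ be the least power of two with $h\ge4p^2$, and put $q=h^2$. Let $g$ be the least integer with $\rho:=h^g\ge2K^2$. Then $g\le p$ and $\rho=K^{O(1)}$. Let $Q$ be the least power of two greater than $pD\rho^2$.

Regard vectors of $\mathbb F_2^D$ as polynomials of degree less than $D$. We use two indexed families of additive maps on $\mathbb F_2^D$.

- $\Theta$ consists of the $Q$ evaluations at points of $\mathbb F_Q$. Two distinct vectors agree under fewer than $D$ of them.
- $\Gamma$ consists of the $q$ maps of Theorem 3(a). Since $Dhg\le q/2$, every set $X$ of $\rho$ vectors has $|\gamma(X)|\ge\rho/2\ge K^2$ for some $\gamma\in\Gamma$.

Put $\Lambda=\Theta\cup\Gamma$. A pair $(\theta,\lambda)\in\Theta\times\Lambda$ also denotes the additive map $x\mapsto(\theta(x),\lambda(x))$. Identify $\mathbb F_q^g$ with the strings of $w=2\log\rho=O(p)$ bits, and take $\mathcal E$ from Theorem 3(b) with $w'=\log K$.

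*The system.* For each map $\kappa\in\Lambda\cup(\Theta\times\Lambda)$ and each $u$ in its codomain, introduce variables $s_j^\kappa(u)$ for $0\le j\le p$, and $f_j^\kappa(u,\sigma)$ for $1\le j\le p$ and $\sigma\in A_j$. They describe a flow through the images of the partial sums:
$$s_0^\kappa(0)=t,\qquad s_0^\kappa(u)=0\ \ (u\ne0),\qquad s_p^\kappa(u)=0\ \ (u\ne\kappa(\tau)),\tag{8}$$
$$s_{j-1}^\kappa(u)=\sum_{\sigma\in A_j}f_j^\kappa(u,\sigma),\qquad s_j^\kappa(u)=\sum_{\sigma\in A_j}f_j^\kappa(u+\kappa(\sigma),\sigma).\tag{9}$$
For each pair $\pi=(\theta,\lambda)$, link the flows by
$$f_j^\theta(u,\sigma)=\sum_{u'}f_j^\pi((u,u'),\sigma),\qquad f_j^\lambda(u',\sigma)=\sum_uf_j^\pi((u,u'),\sigma).\tag{10}$$
The outputs are
$$o_{j,\gamma,e}(\xi)=\sum_{u:\,e(u)=\xi}s_j^\gamma(u)\qquad(1\le j\le p,\ \gamma\in\Gamma,\ e\in\mathcal E,\ \xi\in\{0,1\}^{w'}).\tag{11}$$
The size is $K^{O(1)}$, and there are $pq|\mathcal E|K=Kp^{O(1)}$ outputs.

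*Proof of 1.* Suppose that $\sigma_1+\dots+\sigma_p=\tau$ with $\sigma_j\in A_j$, and write $x_j=\sigma_1+\dots+\sigma_j$. Set $t$, all $s_j^\kappa(\kappa(x_j))$ and all $f_j^\kappa(\kappa(x_{j-1}),\sigma_j)$ to $1$, and the other flow variables to $0$. Equations (8)–(10) hold, and the outputs are $0$ or $1$.

*Proof of 2.* Suppose that $H$ is not colourable, and fix a nonnegative solution with $t=1$. For a measure $\mu$ on $\mathbb F_2^D$, write $\kappa_*\mu$ for its image, so that $\kappa_*\mu(u)=\sum_{x:\kappa(x)=u}\mu(x)$. Consider the following statement.

> $(I_j)$ There are a probability distribution $\mu_j$ on $A_1+\dots+A_j$ and a set $\Theta_j\subseteq\Theta$ with $|\Theta\setminus\Theta_j|\le jD\rho^2$, such that $s_j^\kappa=\kappa_*\mu_j$ for all $\kappa\in\Lambda\cup(\Theta_j\times\Lambda)$.

By (8), $(I_0)$ holds with $\mu_0$ concentrated at $0$. We show that $(I_{j-1})$ implies $(I_j)$ whenever $X=sup(\mu_{j-1})$ has at most $\rho$ elements.

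Let $\Theta_j$ consist of the members of $\Theta_{j-1}$ that are injective on $X$. At most $D\rho^2$ maps are discarded, and $\Theta_j\ne\emptyset$ by the choice of $Q$. For $\theta\in\Theta_j$ define
$$\nu_\theta(x,\sigma)=f_j^\theta(\theta(x),\sigma)\qquad(x\in X,\ \sigma\in A_j).$$
By (9) and injectivity, $\sum_\sigma\nu_\theta(x,\sigma)=\mu_{j-1}(x)$. So $\nu_\theta$ is a probability distribution on $X\times A_j$.

Take any $\lambda\in\Lambda$ and let $\pi=(\theta,\lambda)$. By $(I_{j-1})$, (9) and nonnegativity, $f_j^\pi(\cdot,\sigma)$ vanishes outside $\pi(X)$. For $x\in X$, the only point of $\pi(X)$ with first coordinate $\theta(x)$ is $\pi(x)$. The two equations of (10) therefore give, in turn,
$$f_j^\pi(\cdot,\sigma)=\pi_*\nu_\theta(\cdot,\sigma),\qquad f_j^\lambda(\cdot,\sigma)=\lambda_*\nu_\theta(\cdot,\sigma).\tag{12}$$
Applying the second identity to $\lambda=\theta'\in\Theta_j$ shows that $\nu_{\theta'}=\nu_\theta$. Let $\mu_j$ be the distribution of $x+\sigma$ under this common distribution. Then (12), the second equation of (9) and additivity give $(I_j)$.

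If $(I_p)$ held, then by (8) every $x\in sup(\mu_p)$ would satisfy $\theta(x)=\theta(\tau)$ for all $\theta\in\Theta$. This would force $x=\tau$, and $H$ would be colourable. So the induction stops earlier: for some $j\ge1$, $(I_j)$ holds with $|sup(\mu_j)|>\rho$.

For some $\gamma\in\Gamma$, the distribution $s_j^\gamma=\gamma_*\mu_j$ then has at least $K^2$ positive entries. By Theorem 3(b), for some $e\in\mathcal E$ the distribution $o_{j,\gamma,e}$ has at least $K/(2|\mathcal E|)$ positive entries. One of them is at most $2|\mathcal E|/K=p^{O(1)}/K$. A sufficiently large $c$ gives all the stated bounds. □

We now attach further copies of this system to its outputs, with decreasing values of $K$. The schedule is analogous to the repeated extraction of Wigderson and Zuckerman [16].

*Proof of Theorem 2.* Let $a\ge2c$ be an integer with $p^a\le2^p$, and put $B_1=p^a$. As long as $B_i\ge(2p)^c$, let $K_i$ be the largest power of two not exceeding $B_i^{1/c}$, and put
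$$B_{i+1}=\frac{B_i}{K_i\,p^c}.$$
Then $p\le K_i\le2^p$ and $B_{i+1}\le B_i^{1-1/c}$. The process thus produces $K_1,\dots,K_\ell$ with $1\le\ell\le1+c\ln a$, and $B_{\ell+1}<p^{2c}$.

Level $1$ consists of the system of Lemma 3 for $K_1$, with root $t$. For $i<\ell$ and each output at level $i$, place at level $i+1$ a new copy of the system for $K_{i+1}$, whose root is that output. Level $i$ has at most $\prod_{i'<i}K_{i'}p^c=B_1/B_i$ copies, each of size at most $K_i^c\le B_i$. The total size is at most $\ell p^a$.

If $H$ is colourable, give each copy its $0/1$ solution if its root is $1$, and the zero solution otherwise. This yields a $0/1$ solution with $t=1$.

If $H$ is not colourable, consider any nonnegative solution with $t=1$. Each copy is homogeneous, so we can apply Lemma 3 level by level, always passing to the copy attached to the small positive output. We reach a positive variable of value at most
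$$\prod_{i=1}^\ell\frac{p^c}{K_i}=p^{2c\ell}\,\frac{B_{\ell+1}}{B_1}<p^{2c(\ell+1)-a}.$$

Break each long equation into equations with three occurrences by introducing its partial sums. This at most triples the size. In a $0/1$ solution the partial sums are $0$ or $1$, since the full sum equals a single variable. Split the resulting system, and add zero columns until there are exactly $n=p^{a+\ell}\ge3\ell p^a$ columns. Let $R$ consist of one copy of $t$.

By Lemma 1 the matrix has the required form, and it is built in time $p^{O(a)}$. By (1), $\psi^*=1$ if $H$ is colourable. Otherwise, either no cover exists, which can be detected in polynomial time, or
$$\psi^*>n/p^{c'\log a}\tag{13}$$
for an absolute constant $c'$. Hence an algorithm with approximation factor at most $n/p^{c'\log a}$ decides 3EC.

For part 1, fix $a\ge 2c$ with $c'\log a\le\varepsilon a$. Then $p^{c'\log a}\le n^\varepsilon$, and the reduction is polynomial.

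For part 2, the assumption and the NP-completeness of 3EC give a rational $\delta\in(0,1/2)$ such that 3EC cannot be decided in time $2^{O(p^{2\delta})}$. Take $a=\lceil p^\delta\rceil$, which is admissible for large $p$. Since $\log n\ge a\ge p^\delta$, we have $\log a\le\log\log n$ and $\log p\le\delta^{-1}\log\log n$. Therefore
$$p^{c'\log a}\le2^{C(\log\log n)^2},\qquad C=c'/\delta.$$
A polynomial time algorithm with the stated factor would decide 3EC in time $2^{O(p^\delta\log p)}$, a contradiction. □

## 4 Approximation algorithms for the MLRC and MGRC problems

### 4.1 The MLRC problem

The upper bound for the local ratio is the classical determinant bound. Theorem 1 shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm improves the guarantee $n^{n/2}$ by a factor $32^n$.

**Proposition 1.** *If $S$ has entries in $\{0,\pm1\}$, every cover $C$ satisfies $\phi(C)\le n^{n/2}$. If in addition each column has at most three nonzeros, then $\phi(C)\le3^{n/2}$.*

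*Proof.* Let $v$ be an ER. The submatrix with columns $sup(v)$ has a one-dimensional kernel, since otherwise we could move from $v$ to a nonzero vector of $\mathcal F$ with smaller support. By Cramer's rule, $v$ is proportional to an integer vector whose nonzero entries are, up to sign, minors of $S$. Hadamard's inequality gives both bounds. □

Since $\phi^*\ge1$, any cover achieves these approximation factors.

### 4.2 The MGRC problem

**Theorem 4.** *Given an instance $(S,R)$ and an integer $b\ge1$, a cover $C$ with $\psi(C)\le3b\,\psi^*$ can be computed deterministically in time $8^{n/b}$ times a polynomial in the input length. In particular, $b=\lceil n/\log n\rceil$ gives a polynomial time $O(n/\log n)$-approximation.*

For $U\supseteq R$, let $\mathcal P_U=\{v\in\mathcal F\mid v\le\mathbf 1,\ sup(v)\subseteq U\}$ and consider the linear program
$$x_U=\max\{x\mid v\in\mathcal P_U,\ x\le v_i\text{ for all }i\in U\}.\tag{14}$$
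If $x_U>0$, an optimal $v$ has support $U$ and ratio at most $1/x_U$. In any case, optimal dual multipliers of the constraints $x\le v_i$ form a probability vector $w$ on $U$ with
$$\sum_{i\in U}w_iv_i\le x_U\qquad\text{for all }v\in\mathcal P_U.\tag{15}$$
When $x_U$ is small, the support of an optimal cover has little weight under $w$. This lets us guess cheaply a large set of columns to discard.

**Algorithm 1:** SEARCH$(U)$.

1. If $R\not\subseteq U$, return.
2. Solve (14) and its dual. If $x_U>0$, record the optimal vector $v$.
3. If $w_i\ge1/(3b)$ for some $i$, choose one such $i$, call SEARCH$(U\setminus\{i\})$ and return.
4. Sort $U$ by nonincreasing weight. Cut it into consecutive blocks $U_1,\dots,U_s$ of size $b$, followed by fewer than $b$ remaining columns.
5. For each nonempty $J\subseteq\{1,\dots,s\}$ with $\max J<2|J|$, call SEARCH$(U\setminus\bigcup_{j\in J}U_j)$.

We run SEARCH$(\{1,\dots,n\})$ and decompose the recorded vector of least ratio into ERs.

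*Proof of Theorem 4.* Let $v^*$ attain (1), scaled so that its largest entry is $1$, and let $T=sup(v^*)$. Consider a call with $T\subseteq U$. If $x_U\ge1/(3b\psi^*)$, it records a vector of ratio at most $3b\psi^*$. We show that otherwise it makes a recursive call on a smaller set that still contains $T$. This proves the approximation bound.

Write $w(T)=\sum_{i\in T}w_i$. Applying (15) to $v^*$ gives
$$w(T)\le\psi^*x_U<\frac1{3b}.\tag{16}$$
Thus a column removed in step 3 is not in $T$.

Suppose that step 4 is reached, and let $m_j$ be the least weight in $U_j$. The block $U_1$ has weight less than $1/3$. The block or remainder following $U_j$ has weight at most $bm_j$. Hence
$$\sum_{j=1}^sm_j>\frac{2}{3b}.$$
Let $\epsilon_j=1$ if $U_j$ meets $T$, and $\epsilon_j=-1$ otherwise. If all sums $\epsilon_1+\dots+\epsilon_l$ were nonnegative, summation by parts would give $\sum_j\epsilon_jm_j\ge0$, because the $m_j$ are nonnegative and nonincreasing. We would then have
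$$w(T)\ge\sum_{j:\,\epsilon_j=1}m_j\ge\frac12\sum_jm_j>\frac1{3b},$$
contrary to (16). So, for some $l$, more than half of $U_1,\dots,U_l$ avoid $T$. Their indices form a set $J$ with $\max J\le l<2|J|$, and the corresponding call retains $T$.

For the running time, we show by induction on $|U|$ that the recursion tree below $U$ has at most $8^{|U|/b}$ leaves. This is clear for steps 1 and 3. In step 5 there are at most $2^{2d-1}$ sets $J$ of size $d$, and each removes $db$ columns. The number of leaves is therefore at most
$$\sum_{d\ge1}2^{2d-1}\,8^{|U|/b-d}\le8^{|U|/b}.$$
The depth is at most $n$, and each call solves a linear program of polynomial size. □

## 5 Conclusion and future work

We strengthened the NP-hardness theorem of [7] to inapproximability bounds that nearly match what polynomial time algorithms achieve. If $\mathrm P\ne\mathrm{NP}$, the best factor for the local ratio on $\{0,\pm1\}$ matrices is $n^{n/2}$ up to a factor $2^{O(n)}$, and the best exponent of $n$ for the global ratio is $1$.

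Two gaps remain. For MGRC, our algorithm saves a factor $\log n$ over $n$, while Theorem 2 excludes a saving of $2^{C(\log\log n)^2}$ under $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. We do not know whether some polylogarithmic saving is already impossible. For MLRC with at most four nonzeros per row and three per column, the best base of the exponential lies between $2^{1/5}$ and $\sqrt3$ if $\mathrm P\ne\mathrm{NP}$, and its value is open.
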